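# Active Anomaly Detection with Travel Costs: A Constant-Factor Optimal Policy for Any Number of Targets and Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of determining which of $M$ cells contain targets, using $K$ mobile probes. Each time step has a cost, and moving a probe costs the distance moved in an arbitrary metric. Observations are independent given the targets. Their distributions are known, arbitrary, and may differ across cells. The prior is a product distribution reweighted by a log-concave function of the number of targets, which covers a known number of targets, a known range, and independent targets. We give a deterministic policy, computable with polynomially many arithmetic operations, whose Bayes risk is at most a universal constant times the optimum. The constant is very large, so the guarantee concerns the order of the risk. Unless P = NP, no deterministic polynomial-time policy brings the factor arbitrarily close to one.

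*Index Terms*: Active hypothesis testing, anomaly detection, switching cost, approximation algorithms.

## 1. INTRODUCTION

Chen, Huang, Feng, Zhao and Hu [1] added a switching cost $s$ to the search for one anomalous cell among $M$. They showed that their Deterministic Bounded Switching (DBS) policy is asymptotically optimal as the observation cost $c$ tends to zero, with $M$ fixed and $s=O(c)$.

In that limit, the cost of switching and the cost of finding the target both disappear from the leading term of the risk. Yet these costs dominate in the application that motivates [1], a robot searching a large area. There the price of a switch also depends on how far the robot moves. Chen et al. assess the finite regime by simulation, and leave several targets and several probes as future work.

We treat these questions together, with no asymptotic regime. The proposed Search-and-Certify (SC) policy has Bayes risk within a universal constant factor of the optimum. This holds for any number of cells, targets and probes, any metric, any cell distributions, and every prior of the form (1) below.

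The main difficulty is that the cells are dependent. When the number of targets is known, each observation changes the posterior of every cell, and an optimal policy can exploit this in its routing. We prove a decoupling result that limits the benefit. If some policy finds all targets with small error, then separate single-cell tests, costing a constant factor more, classify all cells but one correctly with high probability. Choosing such tests is a prize-collecting Steiner tree problem.

**Related Work:**

Following Chernoff [2], asymptotically optimal policies were found for anomaly search [3], for general tests with switching costs [4], and for several targets and probes with a uniform switching cost $s=O(c)$ [5]. Higher-order results without switching costs include [6]–[8]. All of these fix the model and let the error probability vanish.

Known approximation ratios for identification grow with the number $m$ of hypotheses, which here can be exponential in $M$. Gan, Jia and Li [9] treat noisy tests without travel, with a ratio that is polylogarithmic in $m$ and also depends on a separation parameter. Gupta, Nagarajan and Ravi [10] treat noiseless tests with travel, and a ratio of $O(\log^2 m)$ for their problem was obtained recently [11].

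Constant factors with travel are known for minimum latency [12], for budgeted bandits [13], and for collecting rewards from independent sites [14], [15]. Search with missed detections under a time budget is studied in [16]. To our knowledge, no constant factor was known for the Bayes risk of [1], even with one target and one probe.

We borrow several ideas. Separating search from verification goes back to Kiefer and Sacks [17]. Doubling budgets are used as in [12], [14], [15], and routing single-site policies by a Lagrangian as in [13]. Our scheduler combines tour partitioning [18] with list scheduling [19].

## 2. PROBLEM FORMULATION

Let $X\in\{0,1\}^M$ indicate the cells that contain targets. An observation of cell $j$ has density $g_j$ if $X_j=1$ and $f_j$ if $X_j=0$. Observations are independent given $X$. We make no moment or support assumptions. The prior is

$$\pi(X)\propto h(|X|)\prod_j\lambda_j^{X_j},\tag{1}$$

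where $\lambda_j>0$ and $h\ge0$ is log-concave. That is, the support of $h$ is an interval in $\{0,\dots,M\}$ and $h(n)^2\ge h(n-1)h(n+1)$.

Taking $h=\mathbf 1\{n=1\}$ gives one target with an arbitrary prior. Other choices give exactly $L$ targets, a number of targets in a given range, or independent targets.

There are $K\le M$ probes, which start at a base $o$. Let $d$ be a metric on the cells and the base, with zero distances allowed. Between time steps a policy may move probes. In each step it takes one observation from each of at most $K$ distinct cells occupied by probes. It stops at time $\tau$ and declares $\delta\in\{0,1\}^M$. Its cost $J$ is $c\tau$ plus the total distance moved, where $c>0$. The Bayes risk and its optimum are

$$R(\Gamma)=\mathbf P(\delta\ne X)+\mathbf EJ,\qquad R^*=\inf_\Gamma R(\Gamma),$$

where the infimum includes randomized policies. The model of [1] has one target, $K=1$, identical cells at mutual distance $s$, and the base at the first cell probed.

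Let $W$ be the largest of $1$, the numbers $\lambda_j^{\pm1}$, and the ratios $h(n\pm1)/h(n)$ with $h(n)>0$. In running times we count arithmetic operations, exponentials, logarithms, and evaluations of likelihood ratios and of

$$\rho_j(\theta)=\int f_j^{1-\theta}g_j^{\theta}.$$

## 3. THE SC POLICY

If $1-\max_X\pi(X)\le c$, it is optimal to declare the mode of $\pi$ at once, and SC does so. From now on assume otherwise, so that $c\le R^*\le1$.

Put $\zeta=10^{-6}$. Let $G$ be the least power of two with $G\ge MW/(\zeta c)$, and let $\Lambda=\lceil5\log G\rceil$. Round $k$ has budget $B_k=2^kc$, for $0\le k\le\bar k=\lfloor\log_2(1/c)\rfloor$. At budget $B$, define a horizon and a price per observation:

$$T=B/c,\qquad \gamma_j=c/K+d(o,j)/T.$$

**Options.** An option is a rule that gives a verdict on one cell, whose index we suppress. For each true state $x\in\{0,1\}$ it has a nominal error $e^x$ and a nominal length $n^x$. There are two kinds.

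- An *idle* option gives a fixed verdict $y$ without observing. It has $e^y=0$, $e^{1-y}=1$ and $n^0=n^1=0$.
- A *test* has levels $\ell^0,\ell^1\in\{2,\dots,\Lambda\}$. Let $S_n$ be the sum of $\log(g/f)$ over $n$ fresh observations. The test stops with verdict 1 when $S_n\ge\ell^1$, and with verdict 0 when $S_n\le-\ell^0$. If neither happens by time $2T$, it stops and gives verdict 1 exactly when $S_{2T}\ge\ell^1-\ell^0$.

A test is allowed only if

$$\rho(\theta)^T\le2e^{-\theta\ell^0},\qquad\text{where }\theta=\ell^1/(\ell^0+\ell^1).\tag{2}$$

Its nominal values are $e^x=5\exp(-\ell^{1-x})$ and $n^x=\min\{2T,3t^x\}$, where

$$t^0=\frac1{1-\rho(1/\ell^0)},\qquad t^1=\frac1{1-\rho(1-1/\ell^1)}.$$

**Plans.** A plan consists of a tree $H$ containing $o$ and an option for each cell, idle for cells off the tree. Given a distribution $\mu$ of $X$ and weights $w_j^x\ge0$, put $\bar n_j=\sum_x\mu(X_j=x)n_j^x$. The *value* of the plan is

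$$\frac1B\Big(\mathrm{length}(H)+\sum_j\gamma_j\bar n_j\Big)+\sum_{j,x}w_j^xe_j^x.\tag{3}$$

The plan is *cheap* if its value is at most $1/100$.

Cell $j$ contributes its best option to (3) if it is on the tree, and its best idle option otherwise. Minimizing (3) is therefore a rooted prize-collecting Steiner tree problem, plus a nonnegative constant. The *planner* runs the Goemans–Williamson algorithm [20], which returns a plan of at most twice the minimum value in polynomial time.

**Sweeps.** A sweep executes a plan. List the non-idle cells in depth-first order of $H$. Cut the list into consecutive segments, ending a segment as soon as its $\bar n_j$ add up to at least $T$. A segment that has received $y$ observations is entitled to $1+\lfloor y/T\rfloor^2$ probes. Before each step:

1. A probe whose test has ended moves to the first unstarted cell of its segment. If there is none, it returns to $o$ and becomes free.
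2. While a probe is free and some segment with an unstarted cell is below its entitlement, the probe is sent to the first unstarted cell of that segment.

The sweep is aborted just before its cost would exceed $1700B$, and all probes then return to $o$. Thus a sweep costs at most $3400B$.

**Certificates.** For $X$ with $\pi(X)>0$, put $\omega_j=\lambda_j^{1-2X_j}$, $h_\pm=h(|X|\pm1)/h(|X|)$ and

$$\Psi_X(\alpha_0,\alpha_1)=\alpha_0\alpha_1+h_+\alpha_0+h_-\alpha_1.$$

Let $\mathcal A$ be the set of powers of two in $[G^{-3},G]$. For each pair $\alpha_0,\alpha_1\in\mathcal A$ with $\Psi_X(\alpha_0,\alpha_1)\le B$, call the planner with $\mu$ the point mass at $X$ and with weights

$$w_j^{X_j}=1,\qquad w_j^{1-X_j}=\omega_j/\alpha_{X_j}.\tag{4}$$

Let $k(X)$ be the first round at whose budget one of these calls returns a cheap plan, with $k(X)=\infty$ if there is none. The first such plan is the *certificate* of $X$. It is always swept with its own budget $B_{k(X)}$.

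A small $\alpha_1$ forces confirmation of the targets, as in Case I of DBS. A small $\alpha_0$ forces elimination of the empty cells, as in Case II. The search over pairs chooses between these and their mixtures.

**The policy.** Round $k$ has two steps.

- *Search.* Let $\mu$ be the current posterior. For each cell $i$, call the planner with
$$w_j^x=\mu(X_j=x)\quad(j\ne i),\qquad w_i^0=w_i^1=0.\tag{5}$$
Sweep the first cheap plan found, if any. If the sweep is completed, its verdicts on the cells other than $i$, together with the two possible states of $i$, give two candidates.
- *Certify.* For each candidate $X$ with $\pi(X)>0$ and $k(X)\le k$, put $r=k-k(X)+1$ and sweep the certificate of $X$ a total of $2r-1$ times. Stop and declare $X$ if at least $r$ of these sweeps are completed with all verdicts agreeing with $X$.

If round $\bar k$ ends without a declaration, SC declares an arbitrary configuration.

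## 4. PERFORMANCE ANALYSIS

**Theorem 1.** *There is a universal constant $C$ such that, for all $M$, $K$, $c$, $d$, $(f_j,g_j)$ and every prior of the form (1),*

$$R(\mathrm{SC})\le C\,R^*.$$

*The total planning work is polynomial in $M$ and $\log(2+W/c)$, and the remaining work is polynomial in $M$ per time step.*

*Proof:* The full proof is in the Appendix. Part 1 shows that if any policy succeeds at a cost well below $B$, then the planner finds a cheap search plan and cheap certificates at budget $B$. Part 2 shows that a round costs $O(B)$, and charges the failed rounds and the errors to the risk of an arbitrary policy. ∎

The proof gives $C=10^{62}$, which we have not tried to reduce. The theorem is thus not a useful numerical bound. Its content is that the ratio $R(\mathrm{SC})/R^*$ stays bounded along every family of instances.

The same proof shows that very little replanning is needed.

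**Corollary 1.** *Under the assumptions of Theorem 1, start SC at the last round $k_0$ with $B_{k_0}\le R^*$, and define $k(X)$ using only rounds $k\ge k_0$. The risk is still at most $CR^*$, and the expected number of sweeps is at most $C$.*

A constant factor is the best kind of guarantee that an efficient policy can have.

**Theorem 2.** *Unless P = NP, there is $\varepsilon_0>0$ such that no deterministic policy using polynomial time per step has risk at most $(1+\varepsilon_0)R^*$ on all instances. This holds even with one probe, one target, a uniform prior and noiseless observations.*

## 5. EXAMPLES

**DBS has no constant-factor guarantee.** Take one target, a uniform prior, $M\ge3$ and $s=c/p$. Let empty cells always emit 0, and let the target emit 1 with probability $p$. Then $D(g\|f)=\infty$, so DBS is in Case I and probes the cell with the largest sum of log-likelihood ratios.

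Each zero lowers that sum, so DBS probes every cell once before repeating any. Its risk is at least $s(M-1)(1/p-1)$. Cycling through the cells with $\lceil1/p\rceil$ observations per visit, until a 1 appears, has risk at most $6Ms$. The ratio is unbounded as $p\to0$.

**Some restriction on the prior is needed.** Take $d=0$, $K=1$, noiseless observations, small $c$, and an arbitrary prior on a list of $m$ configurations. This is the optimal decision tree problem, which is NP-hard to approximate within a factor $\Omega(\log m)$ [21].

## 6. CONCLUSION

For priors of the form (1), the Bayes risk of anomaly detection with metric switching costs can be attained up to a universal constant. It suffices to run single-cell likelihood ratio tests along planned tours. Two questions remain open: whether a small constant is achievable, and whether the result extends to unknown observation distributions.

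## APPENDIX

Put $\varepsilon=\zeta^4$ and $\kappa=\zeta^5$. We give each cell an infinite *tape* of observations, which a policy reads in order.

Let $\mathcal P$ be the class of distributions $\mu(X)\propto h(|X|)\prod_j\nu_j(X_j)$, with $h$ log-concave and $\nu_j\ge0$. It contains $\pi$, all its posteriors and all point masses. It is closed under conditioning on coordinates.

### 1) What Every Policy Must Pay For

**Lemma 1.** *Let $X\sim\mu\in\mathcal P$ and $i\ne j$.*

*(a) $\mathrm{Cov}(X_i,X_j)\le0$.*

*(b) The other coordinates have the same law given $(X_i,X_j)=(1,0)$ as given $(X_i,X_j)=(0,1)$, when both events are possible.*

*(c) Let $\Xi=\sum_l\mathbf 1\{X_l=x\}\xi_l$, where $\xi_l\in[0,1]$ is a function of tape $l$. Then $\|\Xi\|_4\le\mathbf E\Xi+2$.*

*Proof:* We have $\mu(X_i=x,X_j=y)\propto\nu_i(x)\nu_j(y)A_{x+y}$. Here $A_k=\sum_nh(n+k)b_n$, and $b_n$ is the coefficient of $z^n$ in $\prod_{l\ne i,j}(\nu_l(0)+\nu_l(1)z)$. Convolution preserves log-concavity [22], so $A_0A_2\le A_1^2$. This gives (a). Part (b) follows from the form of $\mu$.

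Applying (a) under successive conditioning gives $\mu(X_l=x\ \forall l\in I)\le\prod_{l\in I}\mu(X_l=x)$ for every set $I$. The tapes are independent given $X$. Hence any product of distinct summands of $\Xi$ has mean at most the product of their means. With $V=\mathbf E\Xi$, expanding gives

$$\mathbf E\Xi^4\le V+7V^2+6V^3+V^4\le(V+2)^4.\qquad∎$$

For the rest of Part 1, fix a budget $B=B_k$, a distribution $\mu\in\mathcal P$, and a policy $\Gamma$ whose cost never exceeds $\kappa B$. Let $N_j\le T$ be the number of observations that $\Gamma$ takes from cell $j$. Define a stopping time on tape $j$ alone:

$$\hat N_j=\min\{n\ge0:\ \mathbf P_\mu(N_j>n\mid\text{first $n$ entries of tape }j)<\varepsilon\}.$$

We take the conditional probability to be zero at $n=T$, so $\hat N_j\le T$ on every tape. Let $D_j$ be the first $\hat N_j$ entries. Call cell $j$ *overrun* if $N_j>\hat N_j$.

**Lemma 2.**

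*(a) For every function $\xi\ge0$ of $D_j$, we have $\mathbf E[\xi;\ j\text{ overrun}]\le\varepsilon\mathbf E\xi$.*

*(b) $\sum_j\gamma_j\mathbf E\hat N_j\le\zeta B$.*

*(c) The cells with $\hat N_j\ge1$ form a deterministic set, which lies on a tree containing $o$ of length at most $2\zeta B$.*

*Proof:* Part (a) follows by splitting on the value of $\hat N_j$.

On $\{\hat N_j>n\}$, the conditional probability at time $n$ is at least $\varepsilon$. Therefore

$$\varepsilon\,\mathbf P(\hat N_j>n)\le\mathbf P(N_j>n).\tag{6}$$

In every run, $\sum_j(c/K)N_j\le c\tau$. Also $\sum_jd(o,j)N_j/T$ is at most the total distance moved, because each probe takes at most $T$ observations and is never farther from $o$ than the distance it moves. Hence $\sum_j\gamma_jN_j\le\kappa B$, and summing (6) over $n$ gives (b).

For (c), let $y_e$ be $1/\varepsilon$ times the probability that some probe uses edge $e$. By (6) with $n=0$, every cut separating $o$ from a cell with $\hat N_j\ge1$ has $y$-weight at least 1. Also $\sum_ed_ey_e\le\zeta B$. The cut relaxation of the Steiner tree problem has integrality gap at most 2 [20], which gives the tree. ∎

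**Lemma 3.** *Suppose a deterministic test of one cell uses $N\le T$ observations and has error probability $\hat e^x$ in state $x$. Then some option satisfies, for both $x$,*

$$e^x\le55\hat e^x+5e^{-\Lambda},\qquad n^x\le384\,\mathbf E^xN.$$

*If $N\equiv0$, the option is idle.*

*Proof:* If $\hat e^x\ge1/30$ for some $x$, use the idle option with verdict $1-x$. This covers the case $N\equiv0$. Otherwise put

$$\ell^x=\min\Big\{\Lambda,\Big\lfloor\log\frac1{4\hat e^{1-x}}\Big\rfloor\Big\}\ge2.$$

The bound on $e^x$ follows from $20e<55$. Apply Hölder's inequality on each of the two verdict events, viewed in the space of $T$ observations. This gives

$$\rho(\theta)^T\le(\hat e^0)^{1-\theta}+(\hat e^1)^\theta\le e^{-(1-\theta)\ell^1}+e^{-\theta\ell^0}=2e^{-\theta\ell^0},$$

so (2) holds.

Now work in state $x$, and write $\ell=\ell^x$ and $t=t^x$. Let $Z_n=(2x-1)S_n$, and let $\sigma$ be the first time that $Z_n\ge\ell$. By a change of measure,

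$$\mathbf P(\text{verdict }x,\ Z_N<\ell)\le e^\ell\hat e^{1-x}\le1/4.$$

Hence $\mathbf P(\sigma\le N)\ge1/2$.

Both $e^{-Z_n}$ and $e^{-Z_n/\ell}$ are supermartingales, and the latter has mean $(1-1/t)^n$. The function $u\mapsto1-1/\ell+u/\ell-u^{1/\ell}$ is nonnegative. For $u\le e^{-\ell}$ it is at least $1/2-1/e>1/8$. Taking its mean at $u=e^{-Z_{\sigma\wedge n}}$ gives

$$\mathbf P(\sigma\le n)/8\le1-(1-1/t)^n\le n/t.$$

So $\mathbf P(\sigma\le t/32)\le1/4$, and therefore $\mathbf P(N>t/32)\ge1/4$. Thus $n^x\le3t\le384\,\mathbf E^xN$. ∎

**Lemma 4.** *Let $w$ be weights of the form (4) or (5). Suppose that verdicts computed from the $D_j$, one for each cell, have error probabilities with $\sum_{j,x}w_j^x\hat e_j^x\le16\zeta$. Then the planner returns a cheap plan for $(\mu,w)$.*

*Proof:* The weights sum to at most $M(1+WG^3)\le2\zeta G^4$, so $5e^{-\Lambda}\sum w_j^x\le\zeta$. Use the tree of Lemma 2 and the options of Lemma 3. The resulting value is at most $(2+384+55\cdot16+1)\zeta=1267\zeta$. Twice this is less than $1/100$. ∎

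The next proposition is the decoupling result.

**Proposition 1.** *Suppose $\mathbf P_\mu(\delta\ne X)\le\varepsilon$ under $\Gamma$. Then there is a cell $i^*$ such that the Bayes verdicts based on $D_j$ alone, for $j\ne i^*$, make at most $16\zeta$ errors in expectation. Consequently the planner returns a cheap plan for the weights (5) with $i=i^*$.*

*Proof:* Put

$$m_j=\mu(X_j=1),\qquad u_j=\mathbf P(X_j=1\mid D_j),\qquad v_j=\mathbf E[u_j(1-u_j)],\qquad V=\sum_jv_j.$$

Let $r_j=|X_j-u_j|$ be the probability that $D_j$ assigns to the false state. Let $Q_j$ be the law of $D_j$ multiplied by $u_j(1-u_j)$, a measure of total mass $v_j$. For every bounded $\varphi$,

$$\mathbf E[X_jr_j\varphi(D_j)]=\int\varphi\,dQ_j=\mathbf E[(1-X_j)r_j\varphi(D_j)].\tag{7}$$

Thus weighting by $r_j$ gives $D_j$ the same law in both states.

*Step 1: two coupled worlds.* Fix $i\ne j$ with $v_iv_j>0$. By Lemma 1(a),

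$$\mu(X_i=1,X_j=0)\ge m_i(1-m_j)>0,$$

and likewise with $i$ and $j$ exchanged.

Draw the other coordinates of $X$ from the common law in Lemma 1(b). Draw their tapes and the random seed of $\Gamma$. Independently draw $D_i\sim Q_i/v_i$ and $D_j\sim Q_j/v_j$.

In the first world, set $(X_i,X_j)=(1,0)$ and continue the two tapes accordingly. In the second world, do the same with $(0,1)$. Denote the two laws by $\mathbf P^{ij}$ and $\mathbf P^{ji}$. By (7), every event $F$ satisfies

$$\mathbf E[X_i(1-X_j)r_ir_j\mathbf 1_F]=\frac{\mu(X_i=1,X_j=0)}{m_i(1-m_j)}\,v_iv_j\,\mathbf P^{ij}(F)\ge v_iv_j\,\mathbf P^{ij}(F).\tag{8}$$

Let $O_l$ be the event that cell $l$ is overrun and $r_l\le1/2$. Put $F_{ij}=\{\delta\ne X\}\cup O_i\cup O_j$.

The runs in the two worlds agree until $\Gamma$ first asks to read beyond $D_i$ or $D_j$. If it never does, it makes the same declaration in both worlds and errs in at least one. If it does so at cell $l\in\{i,j\}$, then $l$ is overrun in both worlds. The two values of $r_l$ add up to 1, so $O_l$ holds in at least one of them. In either case,

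$$\mathbf P^{ij}(F_{ij})+\mathbf P^{ji}(F_{ij})\ge1.\tag{9}$$

*Step 2: summing over pairs.* Define

$$\Xi_x=\sum_l\mathbf 1\{X_l=x\}r_l,\qquad \Xi=\Xi_0+\Xi_1,\qquad O=\sum_lr_l\mathbf 1_{O_l}\le\Xi.$$

Summing (8) over ordered pairs and using (9) gives

$$\sum_{i<j}v_iv_j\le\mathbf E[\Xi_0\Xi_1;\ \delta\ne X]+\mathbf E[O\,\Xi].$$

By (7), $\mathbf E\Xi_x=V$, so Lemma 1(c) gives $\|\Xi_x\|_4\le V+2$. By Hölder's inequality, the first term is at most $\sqrt\varepsilon\,(V+2)^2$.

On $O_l$ we have $r_l\le2u_l(1-u_l)$, so Lemma 2(a) gives $\mathbf EO\le2\varepsilon V$. The second term is therefore at most

$$(\mathbf EO)^{1/2}(\mathbf E\Xi^3)^{1/2}\le4\sqrt\varepsilon\,(V+2)^2.$$

*Step 3: removing one cell.* Let $i^*$ maximize $v_i$, and put $V'=V-v_{i^*}$. Then $V\le V'+1/4$, and

$$2\sum_{i<j}v_iv_j=\sum_iv_i(V-v_i)\ge V'^2.$$

Hence $V'\le\sqrt{10}\,\zeta\,(V'+9/4)$, which gives $V'\le8\zeta$. The Bayes verdict on cell $j$ errs with probability $\mathbf E\min(u_j,1-u_j)\le2v_j$. This proves the first claim, and Lemma 4 gives the second. ∎

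We turn to certificates. Fix $X$ with $\pi(X)>0$. For $z\in[0,\infty)^M$, put $a_x(z)=\sum_{j:X_j=x}\omega_jz_j$ and $\Psi[z]=\Psi_X(a_0(z),a_1(z))$. Then

$$\Psi[z]\le\sum_{Y\ne X}\frac{\pi(Y)}{\pi(X)}\prod_{j:Y_j\ne X_j}z_j\le e^{\Psi[z]}-1.\tag{10}$$

For the left inequality, keep only those $Y$ obtained from $X$ by adding one target, removing one, or doing both.

For the right inequality, the $Y$ with $p$ additions and $q$ removals contribute at most

$$\frac{a_0^pa_1^q}{p!\,q!}\cdot\frac{h(|X|+p-q)}{h(|X|)}.$$

If $p\ge q$, log-concavity bounds this by $\frac{(a_0a_1)^q}{q!}\frac{(h_+a_0)^{p-q}}{(p-q)!}$. The case $p<q$ is symmetric. These bounds are distinct nonconstant terms in the expansion of $e^{a_0a_1}e^{h_+a_0}e^{h_-a_1}$.

**Proposition 2.** *Let $E$ be the event that $\Gamma$ declares $X$. Suppose that*

$$\mathbf P_X(E)\ge1-\varepsilon,\qquad\sum_{Y\ne X}\pi(Y)\mathbf P_Y(E)\le\kappa B\,\pi(X).$$

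*Then $k(X)\le k$.*

*Proof:* Take $\mu$ to be the point mass at $X$, and compute all expectations under $\mathbf P_X$. Let $U_j$ be the likelihood ratio of $D_j$ for state $1-X_j$ against state $X_j$. The $U_j$ are independent, with $\mathbf EU_j\le1$.

Let $U_j'$ be the same ratio for the first $\max(N_j,\hat N_j)$ entries of tape $j$. These data can be collected by running $\Gamma$ and then continuing on each tape, so together with the seed they determine $E$. A change of measure and (10) give

$$\mathbf E\big[\mathbf 1_E\Psi[U']\big]\le\kappa B.\tag{11}$$

For $x\in\{0,1\}$, put

$$\Xi_x(\alpha)=\sum_{j:X_j=x}\min\{1,\omega_jU_j/\alpha\}.$$

Let $\alpha_x$ be the least element of $\mathcal A$ with $\mathbf E\Xi_x(\alpha_x)\le\zeta$. It exists because $\mathbf E\Xi_x(G)\le MW/G\le\zeta$.

Give cell $j$ the verdict $X_j$ exactly when $\omega_jU_j\le\alpha_{X_j}$. With the weights (4), its weighted error is $\mathbf E\min\{1,\omega_jU_j/\alpha_{X_j}\}$. The total is at most $2\zeta$, so the planner returns a cheap plan by Lemma 4. It remains to show that $\Psi_X(\alpha_0,\alpha_1)\le B$.

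Put $\alpha_x^\circ=0$ if $\alpha_x=G^{-3}$, and $\alpha_x^\circ=\alpha_x$ otherwise. In the latter case write $\Xi_x=\Xi_x(\alpha_x)$. Minimality of $\alpha_x$ gives $\zeta/2\le\mathbf E\Xi_x\le\zeta$, and independence gives $\mathbf E\Xi_x^2\le2\mathbf E\Xi_x$. By the Paley–Zygmund inequality,

$$\mathbf P(\Xi_x\ge\zeta/4)\ge\zeta/16.$$

By Lemma 2(a) and Markov's inequality, overrun cells contribute more than $\zeta/8$ to $\Xi_x$ with probability at most $8\varepsilon$. On all other cells, $U_j'=U_j$.

The sums $\Xi_0$ and $\Xi_1$ are independent. So with probability at least $\zeta^2/256-17\varepsilon\ge\zeta^2/512$, the event $E$ holds and $a_x(U')\ge\zeta\alpha_x^\circ/8$ for both $x$. Now (11) yields

$$\Psi_X(\alpha_0^\circ,\alpha_1^\circ)\le2^{15}\kappa B/\zeta^4\le B/2.$$

Replacing $\alpha^\circ$ by $\alpha$ adds at most $2G^{-3}(G+W)\le c/2\le B/2$. ∎

### 2) Optimality of the SC Policy up to a Constant

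**Lemma 5.** *In state $x$, an option errs with probability at most $e^x$ and takes at most $n^x$ observations on average.*

*Proof:* Only tests need checking. In state 0, the maximal inequality shows that $S_n$ reaches $\ell^1$ with probability at most $e^{-\ell^1}$. By (2),

$$\mathbf P^0(S_{2T}\ge\ell^1-\ell^0)\le e^{-\theta(\ell^1-\ell^0)}\rho(\theta)^{2T}\le4e^{-\ell^1}.$$

State 1 is symmetric, since $\theta\ell^0=(1-\theta)\ell^1$.

In state $x$, the test runs beyond time $n$ with probability at most $\min\{1,e(1-1/t^x)^n\}$, by Markov's inequality for $e^{-Z_n/\ell^x}$. The sum of these bounds over $n\ge0$ is at most $\lceil t^x\rceil+t^x\le3t^x$. The test also stops by time $2T$. ∎

**Lemma 6.** *If $X\sim\mu\in\mathcal P$, the sweep of a plan that is cheap for $\mu$ is aborted with probability at most $1/100$.*

*Proof:* By Markov's inequality, it suffices to show that the sweep without the abort rule has expected cost at most $17B$. Let $N_j\le2T$ now denote the length of the test at cell $j$. Non-idle cells have $1\le\bar n_j\le2T$. So each segment has at most $T$ cells and satisfies $\sum\bar n_j<3T$.

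*Delay.* At most $\sum_jN_j/K$ steps use all $K$ probes. Call the other steps slack.

In a slack step, a segment that still has an unstarted cell holds its full entitlement $1+i^2$, where $i=\lfloor y/T\rfloor$. This entitlement is less than $T$, since the segment has at most $T$ cells. The number of such steps with a given $i$ is thus at most $\lceil T/(1+i^2)\rceil\le2T/(1+i^2)$. Summing over $i\ge0$ gives at most $5T$ steps.

Once all its tests have started, a segment finishes within $2T$ steps. Considering the segment that finishes last, there are at most $7T$ slack steps. The expected delay cost is at most $7B+(c/K)\sum_j\bar n_j$.

*Travel.* Let segment $\sigma$ receive $N_\sigma$ observations in all. No probe leaves it while it has an unstarted cell, so at most $1+(N_\sigma/T)^2$ probes are ever sent to it. Lemma 1(c), applied with $x=0$ and with $x=1$, gives

$$\|N_\sigma/(2T)\|_2\le3/2+4.$$

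The expected number of probes sent is therefore at most 122.

Let $d_\sigma$ be the distance from $o$ to the nearest cell of the segment, and let $L_\sigma$ be the length of the path through its cells. Each probe moves forward along this path, so it travels at most $2d_\sigma+3L_\sigma$, including its return.

We have $\sum_\sigma L_\sigma\le2\,\mathrm{length}(H)$. Every segment except the last has $d_\sigma\le\sum_{j\in\sigma}\bar n_jd(o,j)/T$, and the last has $d_\sigma\le\mathrm{length}(H)$. The total expected cost is at most

$$7B+976\Big(\mathrm{length}(H)+\sum_j\gamma_j\bar n_j\Big)\le17B.\qquad∎$$

**Proof of Theorem 1 and Corollary 1.** Let SC start at round $k_0$, where $B_{k_0}\le R^*$. Theorem 1 is the case $k_0=0$. Sums over $k$ run from $k_0$ to $\bar k$ unless stated otherwise.

Fix any policy $\Gamma$ of finite risk, with declaration $\delta$, cost $J$ and error probability $P_e$. Let $\Gamma_k$ be $\Gamma$ halted, with no declaration, just before its cost would exceed $\kappa B_k$. For $\pi(X)>0$, define

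$$\beta(X)=\sum_{Y\ne X}\pi(Y)\mathbf P_Y(\delta=X),$$

$$\psi_k(X)=\frac1\varepsilon\,\mathbf P_X(\delta\ne X\text{ or }J>\kappa B_k)+\mathbf 1\{\beta(X)>\kappa B_k\pi(X)\}.$$

Proposition 2, applied to $\Gamma_k$, shows that

$$\psi_k(X)<1\ \Longrightarrow\ k(X)\le k.\tag{12}$$

Put $q_k=\mathbf E_\pi\psi_k$ and $Q=\sum_kB_kq_k$. We have $\sum_kB_k\le2$ and $\sum_X\beta(X)\le P_e$. Also $\sum_kB_k\mathbf 1\{t>\kappa B_k\}\le2t/\kappa$ for every $t\ge0$. Hence

$$Q\le\frac{2P_e+2\,\mathbf EJ/\kappa}{\varepsilon}+\frac{2P_e}\kappa\le\frac{4R(\Gamma)}{\varepsilon\kappa}.\tag{13}$$

*Number of rounds.* Let $p_k$ be the probability that SC starts round $k$, and let $p_{\bar k+1}$ be the probability that it ends with an arbitrary declaration. Call the history at the start of round $k$ good if its posterior $\mu$ satisfies $\mathbf E_\mu\psi_k\le1/100$. By Markov's inequality, round $k$ starts with a bad history with probability at most $100q_k$.

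Condition on a good history. Run on fresh observations, $\Gamma_k$ errs with probability at most $\varepsilon$ under $\mu$. By Proposition 1, SC finds a cheap search plan. The round can then fail to stop only in one of four ways:

- The search sweep is aborted. This has probability at most $0.01$, by Lemma 6.
- The true $X$ is not a candidate. This has probability at most $0.01$, by Lemma 5 and (5).
- We have $k(X)>k$. This has probability at most $0.01$, by (12).
- At least $r$ of the $2r-1$ certificate sweeps for the true $X$ fail. Each fails with probability at most $0.02$, by Lemmas 5 and 6 and (4). By Markov's inequality, this case has probability at most $0.04$.

Thus $p_{k+1}\le p_k/4+100q_k$. Multiplying by $B_{k+1}=2B_k$ and summing gives

$$P:=\sum_{k=k_0}^{\bar k+1}B_kp_k\le2B_{k_0}+400Q.\tag{14}$$

Since $(2r-1)B_{k(X)}\le2B_k$, round $k$ costs at most $5\cdot3400B_k$. Also $B_{\bar k+1}>1$. So the expected cost of SC, plus the probability of the arbitrary declaration, is at most $17000P$.

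*False certifications.* Fix $X$ with $k(X)\le\bar k$, and put $z_j=e_j^{1-X_j}$ for its certificate. Under $Y\ne X$, one sweep agrees with $X$ with probability at most $p=\prod_{j:Y_j\ne X_j}z_j$.

Each value of $r$ is used at most once for $X$. The probability under $Y$ that $X$ is ever certified is therefore at most

$$\min\Big\{1,\sum_{r\ge1}\binom{2r-1}rp^r\Big\}\le8p.$$

The certificate is cheap for the weights (4), so $a_x(z)\le\alpha_x$ for both $x$. Hence $\Psi[z]\le B_{k(X)}\le1$. By (10), SC falsely certifies $X$ with probability at most $16\pi(X)B_{k(X)}$. By (12),

$$B_{k(X)}=B_{k_0}+\sum_{k_0\le k<k(X)}B_k\le B_{k_0}+\sum_kB_k\psi_k(X).$$

So all false certifications together have probability at most $16(B_{k_0}+Q)$.

*Conclusion.* Combining this with (13) and (14), and using $B_{k_0}\le R(\Gamma)$, we obtain

$$R(\mathrm{SC})\le7\cdot10^6(B_{k_0}+Q)\le10^{62}R(\Gamma).$$

Taking the infimum over $\Gamma$ proves the risk bound.

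In Corollary 1 we have $B_{k_0}>R^*/2$, and round $k$ makes at most $4B_k/B_{k_0}$ sweeps. The expected number of sweeps is at most $4P/B_{k_0}\le C$, by (13) and (14).

For the running time, there are $\bar k+1$ rounds. Each calls the planner at most $M+2(\bar k+1)|\mathcal A|^2$ times, with $O(\Lambda^2)$ options per cell. Both $|\mathcal A|$ and $\Lambda$ are $O(\log G)$. Posterior marginals are computed from the coefficients of the polynomials in the proof of Lemma 1. The mode of $\pi$ is found by sorting the $\lambda_j$. ∎

### 3) Proof of Theorem 2

The minimum latency problem asks for an order of visiting $n$ points from a base that minimizes the sum of the arrival times. It is NP-hard to approximate within some factor greater than 1, even when all distances are 1 or 2 [12], [23]. Let $\mathrm{OPT}$ be its value, so that $n(n+1)/2\le\mathrm{OPT}\le n(n+1)$.

Place two noiseless cells at each point, with one uniformly distributed target. Multiply the distances by $t=1/(100n^2)$, and put $c=t/n^2$. Following the optimal order gives

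$$R^*\le(t/n)(\mathrm{OPT}+2)\le1/(25n).$$

Consider a deterministic policy of risk $R\le(1+\varepsilon_0)R^*$, with $\varepsilon_0\le1$. It never errs, since an error would add at least $1/(2n)$ to its risk. Each of its $2n$ possible runs has at most $2nR/c$ steps, which is polynomial in $n$.

To tell apart the two cells at a point, it must probe that point. Until it does, it sees only empty cells. So simulating it on empty observations gives an order of all the points, with latency at most

$$nR/t\le(1+\varepsilon_0)(\mathrm{OPT}+2).$$

For small $\varepsilon_0$ and large $n$, this contradicts the hardness of minimum latency unless P = NP. ∎
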